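# Optimal Attenuation of Unmeasured Actuator Attacks Without a Model, and Resilient Synchronization of Unknown Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—Leader-follower synchronization is studied for continuous-time linear agents whose model is unknown and whose actuators are under unmeasured attack from the first instant. A single deterministic controller is given for all stabilizable pairs $(A,B)$ with $B$ of full column rank. From exact measurements of the tracking error, it attains $L_2$ gain one from the attack to the error and control effort, up to a bias independent of the attack. If $A$ is not Hurwitz, no causal controller has a smaller gain, even if it knows the model and measures the attack. The controller is then combined with a local trust monitor that uses only relative states. On directed graphs satisfying a robustness condition, all agents that are not hijacked synchronize to an active leader within an exponential envelope independent of the attack signals. This holds under locally square-integrable attacks on all actuators, unknown nonidentical control directions, and up to $f$ falsified neighbor signals per agent, each with a locally square-integrable derivative. Finally, for a single agent in a known compact family of such plants, sampling with period $h$ attains gain $1+O(h^{1/4})$. Control inputs are unconstrained throughout, and the transient constants can be very large.

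## I. Introduction

A controller is called autonomous if it needs no model of the system, and resilient if it keeps its performance under attack. These requirements pull against each other. An autonomous controller can rely only on data, and an attacker on the actuator shapes that data. For example, it can make the plant respond as if the input had the opposite sign. The basic question is how much attack attenuation must be given up for not knowing the model.

Moghadam and Modares [1] posed this combined design problem for a multi-agent system (MAS) with an active leader. They distinguished attacks on physical components (Type 1) from hijacked nodes and falsified links (Type 2). Their solution joins a distributed observer, a trust mechanism and off-policy reinforcement learning [2], but it is only partly autonomous. The observer uses the model, spectral information about the graph and a bound on the leader's input. The learning phase needs an admissible initial policy and a measured disturbance [1, Remark 4]. Known dynamics are also assumed by standard protocols for active leaders [3], unknown directed graphs [4] and adversarial neighbors [5]–[7].

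Adaptive control can stabilize a plant with very little prior information [8]–[10]. Funnel control confines the error to a prescribed region, also in networks [11], [12]. These results do not give an optimal gain from the disturbance to the control effort. Finite-gain adaptive control was studied in [13], and its minimax formulation in [14]. In discrete time, the best gain grows with the uncertainty [15] and can be exponential in the dimension [16], [17]. Upper bounds are known for finite model sets [18], and exact solutions for special discrete-time families [19], [20]. Fast periodic control nearly recovers the optimal disturbance-free quadratic cost on compact families [21]. To the author's knowledge, no model-free controller has been shown to attain the model-based attenuation level against unmeasured actuator attacks for general multi-input plants.

This paper presents such a controller for stabilizable continuous-time plants with linearly independent inputs. Theorem 1 records that the model-based level is at least one whenever $A$ is not Hurwitz. Theorem 2 attains this level without a model for every agent that measures its own tracking error. Under a graph robustness condition, it also synchronizes the whole network in the presence of actuator attacks and Type 2 attacks, using exact relative states only. Theorem 3 approaches the same level by periodic sampling when the plant lies in a known compact set.

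The main idea is to keep the input nearly orthogonal to every component of the state derivative. This property is observable, and it implies the gain bound for all plants at once. Several ingredients are borrowed:

- Data correlations serve as a controller state in [18], and steering a vector of accumulated payoffs is Blackwell's idea [22].
- The barrier comes from funnel control [11], the candidate search from [9], [10], and the surfaces from sliding-mode control [23].
- Modifying a gain estimate to keep it invertible is classical [24].
- Regulating a sum of relative states while monitoring the sum of their norms is taken from [1].

## II. Preliminary

Consider a directed graph with leader $0$ and followers $1,\dots,N$. The set of nodes with a link to follower $i$ is $\mathcal N_i$, and $i$ is *pinned* if $0\in\mathcal N_i$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the size of a set. The $L_2$ norm on $[0,T]$ is $\|\cdot\|_T$, and $L_{2,\rm loc}$ is the set of signals for which it is finite for all $T$. For $B$ of full column rank, $B^+=(B^TB)^{-1}B^T$.

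**Lemma 1 [25, Ch. 6].** Let $W$ be a nonnegative square matrix with row sums at most one. Suppose that from every row a chain of positive entries leads to a row with sum less than one. Then $H=I-W$ is invertible, $H^{-1}$ is entrywise nonnegative, and $\Phi H+H^T\Phi\succeq 2I$ for some positive diagonal $\Phi$.

## III. Synchronization Under Attack and the Limit of Model-Based Control

In this section, the attack model is stated and a lower bound for all causal controllers is given. The followers and the leader obey

$$\dot x_i=Ax_i+B(\Lambda_iu_i+\omega_i),\qquad \dot x_0=Ax_0+Bv_0, \tag{1}$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The actuator attacks $\omega_i$ and the leader's input $v_0$ are arbitrary unmeasured signals in $L_{2,\rm loc}$. The constant invertible matrices $\Lambda_i$ model rescaled, reversed or interchanged actuators. The matrices $A$, $B$ and $\Lambda_i$ are unknown.

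**Assumption 1.** The pair $(A,B)$ is stabilizable and $\operatorname{rank}B=m$.

**Definition 1.** A follower is **regular** if it runs the protocol, and **hijacked** otherwise. A link into a regular follower is **sound** if it is not tampered with and starts at the leader or at a regular follower. Otherwise it is **corrupted**. These sets are fixed but unknown.

A regular follower $i$ measures $x_i-\chi_{ij}$ for each $j\in\mathcal N_i$. On a sound link, $\chi_{ij}=x_j$. On a corrupted link, $\chi_{ij}$ is any locally absolutely continuous signal with derivative in $L_{2,\rm loc}$, and the attack is measured by

$$w_{ij}=\dot\chi_{ij}-A\chi_{ij}-Bv_0 .$$

**Assumption 2.** Links from the leader are sound, and each regular follower has at most $f$ corrupted incoming links. Every nonempty set of unpinned regular followers contains an agent with at least $f+1$ sound links from outside the set.

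The last condition follows from the others if every nonempty set of unpinned followers has a member with $2f+1$ neighbors outside it. This is the usual strong robustness condition [6]. For $f=0$, a spanning tree rooted at the leader suffices.

Define the tracking error $\varepsilon_i=x_i-x_0$. Then

$$\dot\varepsilon_i=A\varepsilon_i+B\Lambda_i(u_i-u_i^\star),\qquad u_i^\star=\Lambda_i^{-1}(v_0-\omega_i). \tag{2}$$

Thus $u_i^\star$ is the total disturbance expressed at the controller's output. For weights $Q,R\succ0$, let $|z_i|^2=\varepsilon_i^TQ\varepsilon_i+u_i^TRu_i$.

**Definition 2.** The **attenuation level** $\gamma$ is attained if there is a constant $\beta$ such that

$$\|z_i\|_T\le\gamma\|R^{1/2}u_i^\star\|_T+\beta \tag{3}$$

for all $T$ and all $u_i^\star\in L_{2,\rm loc}$. The bias $\beta$ may depend on the plant and the initial error.

**Theorem 1.** *Let Assumption 1 hold and let $A$ not be Hurwitz. Then, for any initial error, no causal map $u_i^\star\mapsto u_i$ on $L_{2,\rm loc}$ attains a level $\gamma<1$.*

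*Proof.* See Appendix A. ∎

**Remark 1.** Theorem 1 is a time-domain form of the familiar fact that complementary sensitivity equals one at an unstable pole. It covers controllers that know the model and measure the attack.

**Remark 2.** For $\alpha>0$, one has $\int_0^\infty e^{-\alpha t}|z_i|^2dt=\int_0^\infty\alpha e^{-\alpha T}\|z_i\|_T^2dT$. By Minkowski's inequality, (3) therefore implies the same bound in the discounted norms of [1], for every discount factor.

## IV. The Proposed Attack Mitigation Approach

In this section, a controller is first designed for a given surface and a given set of trusted neighbors. A monitor that selects both is then added.

### A. Overall structure of the proposed approach

**Problem 1.** Find a protocol in which agent $i$ knows only $n$, $m$, $f$, its label $i$, its relative measurements, and which link, if any, comes from the leader. All regular agents must synchronize with finite $L_2$ gain to their control effort, and pinned regular agents must attain the level one.

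To see the idea, take $R=I$ and drop the index in (2). Then

$$\|u^\star\|_T^2=\|u\|_T^2+\|u-u^\star\|_T^2-2\operatorname{tr}\Big[(B\Lambda)^+\!\int_0^T(\dot\varepsilon-A\varepsilon)u^Tdt\Big].$$

If $\varepsilon$ and the measurable matrix $\int\dot\varepsilon u^Tdt$ are kept small, the last term is of lower order for every plant. The control effort then cannot exceed the attacker's effort by much, and the true plant need not be identified.

**Definition 3.** A matrix $C\in\mathbb R^{m\times n}$ is a **valid surface** for $(A,B)$ if $CB$ is invertible and $A_C=(I-GC)A-GC$ is Hurwitz, where $G=B(CB)^{-1}$.

**Lemma 2.** Under Assumption 1, there is a valid surface with rational entries and $|C|\le1$. For any valid $C$ there are $c_*,\lambda_*>0$ such that every solution of $\dot x=Ax+B\nu$ satisfies, with $\sigma=Cx$ and $t\ge\tau$,

$$\dot x=(I-GC)Ax+G\dot\sigma, \tag{4}$$

$$|x(t)|\le c_*\Big(|\sigma(t)|+e^{-\lambda_*(t-\tau)}|x(\tau)|+\int_\tau^te^{-\lambda_*(t-s)}|\sigma(s)|ds\Big). \tag{5}$$

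The same $C$ is valid in a neighborhood of $(A,B)$, with uniform constants.

*Proof.* Let $P\succ0$ solve $A^TP+PA+I-PBB^TP=0$, and take $C=B^TP$. Since $CA_C=-C$, the space $\ker C$ is invariant and $A_C$ acts as $-I$ on the quotient. For $x\in\ker C$, one has $x^TPG=0$, so $2x^TPA_Cx=-|x|^2$. Hence $C$ is valid. Validity is an open condition and is unchanged by scaling $C$, which gives a rational surface.

For any valid $C$, substituting $B\nu=G(\dot\sigma-CAx)$ gives (4). Then $\xi=x-G\sigma$ obeys $\dot\xi=A_C\xi+(A_C+I)G\sigma$, which gives (5). A quadratic Lyapunov function for $A_C$ remains one for nearby pairs. ∎

### B. The proposed resilient controller

For a square matrix $Y$, choose a singular value decomposition $Y=U_1\Sigma U_2^T$ by any fixed rule. For $\delta>0$, define

$$\mathcal K_\delta(Y,g)=-U_2(\Sigma+\delta I)^{-1}U_1^Tg .$$

If $u=\mathcal K_\delta(Y,g)$, then $Yu+g=\delta U_1(\Sigma+\delta I)^{-1}U_1^Tg$. Therefore

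$$|Yu+g|=\delta|u|,\qquad \frac{|g|}{|Y|+\delta}\le|u|\le\frac{|g|}{\delta}. \tag{6}$$

Each agent passes through its own stages $k=1,2,\dots$. In each stage it uses a surface $C$ and a trusted set $S\subseteq\mathcal N_i$. Define

$$\eta_i=\frac1{|S|}\sum_{j\in S}(x_i-\chi_{ij}),\qquad s_i=\sum_{j\in S}|x_i-\chi_{ij}| .$$

If stage $k$ starts at time $\tau$, the agent forms

$$\sigma=C\eta_i,\qquad \rho(t)=e^{-t/k}+2|\eta_i(\tau)|e^{-(t-\tau)/k},\qquad g=\frac{\sigma}{\rho^2-|\sigma|^2},$$

$$Z(t)=\int_\tau^t\dot\eta_iu_i^Tds,\qquad Y=CZ .$$

It sets $u_i=\mathcal K_1(Y,g)$ and holds this value as long as

$$|Yu_i+g|<|u_i|+\rho . \tag{7}$$

Since $u_i$ is piecewise constant, $Z$ is computed from increments of $\eta_i$, and no derivative is measured.

### C. The proposed trust monitor

Stage $k$ continues as long as both of the following tests hold:

$$s_i(t)<k!\,e^{-t/k}, \tag{8}$$

$$|Z(t)|<k\Big(1+|Y(t)|+\int_\tau^t|\eta_i||u_i|\,ds\Big). \tag{9}$$

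Let $C(0),C(1),\dots$ be a common enumeration of the rational $m\times n$ matrices of norm at most one. A pinned agent always uses $S=\{0\}$. An unpinned agent lists the subsets of $\mathcal N_i$ of size $|\mathcal N_i|-f$ cyclically as $S_i(0),S_i(1),\dots$.

Let $\pi_j(k)$ be the exponent of the $(j+1)$th prime in $k$. In stage $k$, agent $i$ uses $C(\pi_0(k))$ and, if unpinned, $S_i(\pi_i(k))$. Every combination of a common surface and individual trusted sets thus occurs for infinitely many $k$.

**Algorithm 1: Protocol for regular agent $i$**

1. Start with $k=1$ at time zero.
2. Begin stage $k$: select $C$ and $S$, record $\tau$, and reset $Z=0$.
3. Set $u_i=\mathcal K_1(Y,g)$ and hold it while (7)–(9) hold.
4. If (8) or (9) fails, increase $k$ by one and go to Step 2. Otherwise, when (7) fails, go to Step 3.

Let $\mu$ and $d$ stack $\mu_i=\Lambda_iu_i$ and $d_i=v_0-\omega_i$ over the regular followers. Let $w$ stack the $w_{ij}$ over the corrupted links.

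**Theorem 2.** *Let Assumptions 1 and 2 hold and let the regular followers run Algorithm 1. For every initial state there are constants $M,\lambda,\beta>0$, independent of $v_0$, the $\omega_i$ and the corrupted $\chi_{ij}$, with the following property. For all these signals, the solution exists on $[0,\infty)$, has finitely many events on bounded intervals, and satisfies for all $t,T\ge0$:*

1. *Every regular follower obeys $|\varepsilon_i(t)|\le Me^{-\lambda t}$.*
2. *Every pinned regular follower obeys $\|z_i\|_T\le\|R^{1/2}u_i^\star\|_T+\beta$.*
3. *$\|\mu\|_T\le K\big(\|d\|_T+|B^+|\,\|w\|_T\big)+\beta$, where $K$ depends only on the graph and $f$.*
4. *If $f=0$ and all $\omega_i=0$, every regular follower obeys $\|\Lambda_iu_i\|_T\le\|v_0\|_T+\beta$.*

*Proof.* See Appendix B. ∎

**Remark 3.** For $N=1$, Theorems 1 and 2 show that one controller attains the model-based optimal level for all non-Hurwitz plants satisfying Assumption 1, and for all weights $Q,R$ simultaneously. Item 4 says that the leader's maneuvers are not amplified along the network, apart from the bias.

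**Remark 4.** The bounds hold for every signal. They therefore cover an attacker that knows the protocol and reads all states and inputs, on any interval where the attack has finite energy. The guarantee requires exact measurements and unconstrained inputs, and the event rate has no uniform bound. The constants $M$, $1/\lambda$ and $\beta$ include the cost of an exhaustive search. The network gain $K$ is not claimed to be optimal.

## V. Sampled-Data Control With Near-Optimal Attenuation

In this section, the barrier and the event triggering are removed for an agent that measures its tracking error. The agent index is dropped, $\Lambda$ is absorbed into $B$, and $(A,B)$ lies in a known compact set $\mathcal P$ of pairs satisfying Assumption 1. By Lemma 2 and compactness, there are surfaces $C_1,\dots,C_p$ of norm at most one such that every pair in $\mathcal P$ has a valid one, with uniform constants in (4) and (5).

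**Algorithm 2: Controller with sampling period $h$ and parameters $\delta,L$**

1. Begin a stage at the current sampling time $\tau$. Take the next surface $C$ in cyclic order and set $X=|\varepsilon(\tau)|$, $Z=0$, $a=0$.
2. At the sampling time $t$, put $\sigma=C\varepsilon(t)$ and $Y=CZ$. If $\sigma=0$, set $u=0$. Otherwise set
$$\Theta=\sqrt{|Y|^2+|\sigma|^4/\delta^2},\qquad g=\frac{2\sigma}{\delta}\Big(1+\frac{|\sigma|^2}{\delta\Theta}\Big),\qquad u=\mathcal K_\delta(Y/\Theta,g).$$
3. Hold $u$ for one period. Add $(\varepsilon(t+h)-\varepsilon(t))u^T$ to $Z$ and $h|\varepsilon(t)|^2$ to $a$.
4. At time $t+h$, compute $\Psi=|\varepsilon|^2+a+\delta|Z|$. Go to Step 1 if $\Psi>LX^2$, and to Step 2 otherwise.

**Theorem 3.** *There are constants $L,c,\delta_0>0$, depending only on $\mathcal P$, $Q$ and $R$, such that for $0<\delta\le\delta_0$ and $0<h\le\delta^4/24$, Algorithm 2 guarantees*

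$$\|z\|_T^2\le(1+c\delta)\|R^{1/2}u^\star\|_T^2+\frac c\delta|\varepsilon(0)|^2 \tag{10}$$

*for every $(A,B)\in\mathcal P$, every initial error, every $u^\star\in L_{2,\rm loc}$ and every $T$.*

*Proof.* See Appendix C. ∎

**Remark 5.** The bias in (10) vanishes for zero initial error, so (10) bounds the induced gain of the closed loop, adaptation included. Together with Theorem 1, it determines the value of the minimax adaptive control problem for actuator disturbances. If $\mathcal P$ contains a non-Hurwitz plant, the infimum over controllers of the worst-case gain over $\mathcal P$ is exactly one. The size of $\mathcal P$ affects only the required sampling rate and the bias.

## VI. Examples

In this section, two analytical examples are given.

The agents simulated in [1] have $A=\begin{bmatrix}0&-4\\1&0\end{bmatrix}$, $B=[1\;\;0]^T$ and $R=1$, with design level $10$. The valid surfaces are $C=[c_1\;\;c_2]$ with $c_1c_2>0$. Since $A$ has imaginary eigenvalues, no level below one is attainable in (3). A pinned agent running Algorithm 1 attains level one without an admissible initial policy or a measured disturbance.

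The rank condition in Assumption 1 cannot be dropped. Let $n=1$, $A=0$ and $R=\Lambda=I$, and let $B$ be one of the $m$ unit row vectors. Consider a deterministic controller that sees only $\varepsilon$. Suppose its response $u$ to $\varepsilon\equiv1$ either exists for all time or has unbounded energy, so that $\|z\|_T$ is unbounded. In the $\ell$th plant, this trajectory results when $u^\star$ copies the $\ell$th component of $u$ and is zero elsewhere. For each $T$, one of these attacks has norm at most $\|u\|_T/\sqrt m$. The controller therefore cannot attain a level below $\sqrt m$ on all $m$ plants, although level one is attainable when $B$ is known.

## VII. Conclusion

For stabilizable, non-Hurwitz, continuous-time linear plants with independent inputs and measured tracking error, the optimal attenuation level against actuator attacks is the same with and without a model. It is attained by keeping the input nearly orthogonal to the state derivative. On robust directed graphs, the same mechanism synchronizes unknown agents from relative measurements despite hijacked neighbors. Attacks outside the input channel, output feedback, input saturation and the best network gain remain open.

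## Appendix A: Proof of Theorem 1

Drop the index and suppose that (3) holds with $\gamma<1$. Let $p\ne0$ satisfy $p^*A=\lambda p^*$ with $\operatorname{Re}\lambda\ge0$. Stabilizability gives $b^*:=p^*B\Lambda\ne0$. Choose a real square-integrable signal $q$, supported in $[0,1]$, such that

$$\psi:=p^*\varepsilon(0)-\int_0^1e^{-\lambda s}b^*q\,ds\ne0 .$$

For $h>0$, set $u^\star(t)=q(t)+u(t-h)$, with $u=0$ at negative times. By causality, this defines $u^\star$ successively on intervals of length $h$. From (3),

$$(1-\gamma)\|R^{1/2}u\|_T\le\gamma\|R^{1/2}q\|_1+\beta .$$

Hence $u$ is bounded in $L_2[0,\infty)$ uniformly in $h$, and (3) gives $\varepsilon\in L_2[0,\infty)$. For $t\ge\max(1,h)$,

$$e^{-\lambda t}p^*\varepsilon(t)=\psi+(1-e^{-\lambda h})\int_0^{t-h}e^{-\lambda s}b^*u\,ds+\int_{t-h}^te^{-\lambda s}b^*u\,ds .$$

The last term tends to zero. If $\operatorname{Re}\lambda=0$, choose $h$ with $e^{-\lambda h}=1$. If $\operatorname{Re}\lambda>0$, the middle integral is bounded uniformly in $t$ and $h$, so a small $h$ makes the middle term at most $|\psi|/2$ in modulus. In both cases $|p^*\varepsilon(t)|\ge|\psi|/3$ for all large $t$. This contradicts $\varepsilon\in L_2[0,\infty)$. ∎

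## Appendix B: Proof of Theorem 2

At any instant only finitely many stages are skipped, because (8) holds for large $k$ and (9) holds at the start of a stage. After an event has been processed, (7)–(9) hold strictly, by (6). Moreover, $|\sigma|$ cannot reach $\rho$ while the input is held, since $g$ would become unbounded and (7) would fail first.

The solution therefore exists, with $|\sigma|<\rho$, up to the first accumulation time $T^*\le\infty$ of events. Steps 1–4 concern times below $T^*$, and their constants do not depend on $T^*$ or on the signals.

**Step 1: The graph.** Fix any choice of trusted sets. Every regular follower is connected to a pinned regular follower by a chain of sound trusted links. Otherwise, consider the set of regular followers without such a chain. By Assumption 2, one of them has $f+1$ sound links from outside this set. It discards only $f$ links, which is a contradiction.

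Let $\bar\eta_i$ be the average of $x_i-x_j$ over the sound trusted links of $i$. Then $\bar\eta=((I-\bar W)\otimes I)\varepsilon$, where the averaging matrix $\bar W$ has zero rows at pinned agents and satisfies Lemma 1. There are finitely many choices of trusted sets, so a single $\kappa\ge1$ gives

$$\max_i|\varepsilon_i|\le\kappa\max_i|\bar\eta_i| \tag{11}$$

for all of them.

**Step 2: The number of stages is bounded.** Fix a valid rational surface $C$ from Lemma 2, and put $c_0=1+c_*(2+2/\lambda_*)$. Choose a stage index $J\ge2$ at which all regular agents use $C$ and trust only sound links, so large that

$$J>\max\{2/\lambda_*,\ |G|,\ |(I-GC)A|,\ 2N\kappa(5\kappa c_0)^N\},\qquad (J-1)!\ge\max_i|\varepsilon_i(0)| .$$

For an agent in stage $J$, the vector $\dot\eta_i-A\eta_i$ lies in the range of $B$, whatever the stages of its neighbors. By (4),

$$Z=GY+(I-GC)A\int_\tau^t\eta_iu_i^Tds,$$

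so (9) never fails in stage $J$. Since $|\sigma|<\rho$, $|\eta_i(\tau)|\le\rho(\tau)$ and $\dot\rho=-\rho/J$, (5) gives

$$|\eta_i(t)|\le c_0\rho(t). \tag{12}$$

Let $\bar t$ be the first time at which an agent leaves stage $J$, or $T^*$ if none does. Let $t_1<\dots<t_r$, with $r\le N$, be the times before $\bar t$ at which agents enter stage $J$, and put $t_{r+1}=\bar t$. Define

$$D(t)=e^{t/J}\max_i|\varepsilon_i(t)|,\qquad b_\ell=\kappa(J-1)!\,(5\kappa c_0)^\ell .$$

We show by induction on $\ell$ that $D(t)\le b_\ell$ for $t\le t_{\ell+1}$.

An agent in a stage below $J$ has $e^{t/J}|\bar\eta_i|\le e^{t/J}s_i\le(J-1)!$ by (8). Together with (11), the continuity of $D$ and $D(0)\le b_0$, this proves the case $\ell=0$.

Now let $\ell\ge1$. An agent that entered stage $J$ at $\tau\le t_\ell$ has $\bar\eta_i=\eta_i$, and $|\eta_i(\tau)|\le2b_{\ell-1}e^{-\tau/J}$ by the induction hypothesis. By (12),

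$$e^{t/J}|\bar\eta_i(t)|\le c_0(1+4b_{\ell-1})\le5c_0b_{\ell-1}.$$

Then (11) gives $D\le b_\ell$ on $[t_\ell,t_{\ell+1})$, and continuity completes the induction.

Suppose $\bar t<T^*$. With its trusted set of stage $J$, every agent has

$$s_i(\bar t)\le2Nb_Ne^{-\bar t/J}<J!\,e^{-\bar t/J}.$$

So neither test fails at $\bar t$, a contradiction. Hence no agent goes beyond stage $J$, and item 1 holds with $M=b_N$ and $\lambda=1/J$.

**Step 3: The correlation bound.** From now on, $c$ denotes constants independent of $T$ and of the signals. Fix a regular agent and $T<T^*$, and put

$$E_i=1+\|u_i\|_T+\|\dot\eta_i\|_T,$$

with the derivative taken inside stages. Consider any stage $k\le J$ of positive length, cut off at $T$. Its surface need not be valid and its trusted links need not be sound. By (8), both $|\eta_i|$ and $\rho$ are at most $3J!\,e^{-t/J}$, so their $L_2$ norms are at most $c$. Define

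$$V=\tfrac12|Y|^2+\varphi,\qquad \varphi=-\tfrac12\log\big(1-|\sigma|^2/\rho^2\big)\ge0 .$$

Since $Y(\tau)=0$ and $|\sigma(\tau)|\le\rho(\tau)/2$, one has $V(\tau)\le1$. Using $\dot Y=\dot\sigma u_i^T$ and $\dot\rho=-\rho/k$,

$$\dot V=(Yu_i+g)^T\dot\sigma+g^T\sigma/k .$$

By (7), $|g|\le(|Y|+1)|u_i|+\rho$. Therefore

$$\dot V\le(|u_i|+\rho)(|\dot\eta_i|+\rho)+\rho|u_i||Y| .$$

Let $\bar Y$ be the supremum of $|Y|$ over the stage. Integration and the Cauchy–Schwarz inequality give $V\le cE_i^2+cE_i\bar Y$. Since $V\ge|Y|^2/2$, it follows that

$$\bar Y\le cE_i,\qquad \varphi\le cE_i^2 . \tag{13}$$

Test (9) now gives $|Z|\le cE_i$ throughout the stage. There are at most $J$ stages, so every interval $\mathcal I\subseteq[0,T]$ satisfies

$$\Big|\int_{\mathcal I}(\dot\eta_i-A\eta_i)u_i^Tdt\Big|\le cE_i . \tag{14}$$

This is the key estimate: the left side is quadratic in the signals, while the right side is linear.

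**Step 4: The gain bounds.** For $a,b\ge0$,

$$a^2\le ab+c(1+a+b)\quad\Longrightarrow\quad a\le b+1+3c. \tag{15}$$

Indeed, if $a>\max(b,1)$, then $1+a+b\le3a$, and one divides by $a$.

For a pinned agent, $\eta_i=\varepsilon_i$ and $u_i-u_i^\star=\Lambda_i^{-1}B^+(\dot\eta_i-A\eta_i)$. Put $a=\|R^{1/2}u_i\|_T$ and $b=\|R^{1/2}u_i^\star\|_T$. By (2) and item 1, $E_i\le c(1+a+b)$. Hence (14) gives

$$\int_0^Tu_i^TR(u_i-u_i^\star)\,dt\le c(1+a+b),$$

and (15) applies. Since $\|z_i\|_T\le a+\|Q^{1/2}\varepsilon_i\|_T\le a+c$, item 2 follows.

For item 3, split $[0,T]$ into at most $NJ$ intervals on which no agent changes stage. On each one, set $W_{ij}=1/|S|$ if $j$ is a regular follower in the trusted set $S$ of $i$ and the link is sound. Set $W_{ij}=0$ otherwise. By Step 1, Lemma 1 applies to $H=I-W$ and supplies $\Phi$. From (1),

$$\dot\eta_i-A\eta_i=B\big[(H\otimes I)(\mu-d)\big]_i-\bar w_i, \tag{16}$$

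where $\bar w_i$ is the sum of the $w_{ij}$ over corrupted trusted links, divided by $|S|$. In particular, $|\bar w|\le|w|$.

Let $K\ge1$ bound $|\Phi|$ and $|\Phi H|$ over the finitely many trusted sets and attack patterns allowed by Assumption 2. Put $a=\|\mu\|_T$ and $b=K(\|d\|_T+|B^+|\|w\|_T)$. By (16), $E_i\le c(1+a+b)$. Multiply (16) by $\Phi_{ii}\mu_i^TB^+$, sum over $i$, and integrate over each interval. Since $\Phi H+H^T\Phi\succeq2I$, (14) yields

$$a^2\le\int_0^T\mu^T(\Phi H\otimes I)\mu\,dt\le ab+c(1+a+b).$$

Item 3 follows from (15).

In the setting of item 4, $W$ is constant and $B^+(\dot\eta_i-A\eta_i)=\mu_i-\bar\mu_i$, where

$$\bar\mu_i=\sum_jW_{ij}\mu_j+\Big(1-\sum_jW_{ij}\Big)v_0 .$$

Here $E_i\le c(1+\|\mu_i\|_T+\|\bar\mu_i\|_T)$, so (14) and (15) give $\|\mu_i\|_T\le\|\bar\mu_i\|_T+c$. The vector $y$ with entries $\|\mu_i\|_T-\|v_0\|_T$ thus satisfies $Hy\le c\mathbf 1$ entrywise. Since $H^{-1}$ is nonnegative, item 4 follows.

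**Step 5: Global existence.** Suppose $T^*<\infty$. Item 3 and (16) bound every $E_i$ uniformly for $T<T^*$. Consider an agent in its last stage. Both $\sigma$ and $Y$ have integrable derivatives and so extend continuously to $T^*$. By (13), $|\sigma|/\rho$ stays away from one, so $g$ extends continuously as well. By (6), the held inputs are bounded by $\sup|g|$.

Between two consecutive updates, $u_i$ is fixed and $|Yu_i+g|$ increases by at least $\rho(T^*)>0$. Uniform continuity of $Y$ and $g$ gives a positive lower bound on the time between updates. Events therefore cannot accumulate at $T^*$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

Let $\delta\le1$. Constants $c$ do not depend on $\delta$, $h$, the signals or the pair in $\mathcal P$. For a stage starting at $\tau$ and considered up to a given time, let $\|\cdot\|$ be the $L_2$ norm over that interval, and put

$$F^2=\|u\|^2+\|\dot\varepsilon\|^2,\qquad \Gamma^2=X^2+\delta^2F^2 .$$

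Write $Z=\int\dot\varepsilon u^Tdt$ also between samples. The zero-order hold $\hat y$ of an absolutely continuous signal $y$ satisfies $\|y-\hat y\|\le h\|\dot y\|$.

**Step 1: An estimate for every surface.** Let $V=\Theta+|\sigma|^2/\delta$, and let $\Delta$ be the increment of $\sigma$ over one period. Suppose $\sigma\ne0$. Since $2|\sigma|/\delta\le|g|\le4|\sigma|/\delta$ and $|Y/\Theta|\le1$, (6) gives

$$|\sigma|/\delta\le|u|\le4|\sigma|/\delta^2 . \tag{17}$$

Consider the Euclidean vectors $y_1=(Y,|\sigma|^2/\delta)$ and $y_2=(\Delta u^T,2\sigma^T\Delta/\delta)$. Then $|y_1|=\Theta$, and the next value of $\Theta$ is at most $|y_1+y_2|+|\Delta|^2/\delta$. Moreover,

$$|y_1+y_2|\le\Theta+\frac{\langle y_1,y_2\rangle}{\Theta}+\frac{|y_2|^2}{2\Theta},\qquad |y_2|^2\le\frac{20|\sigma|^2|\Delta|^2}{\delta^4}\le\frac{20\,\Theta|\Delta|^2}{\delta^3}.$$

Adding the increment of $|\sigma|^2/\delta$ and using (6),

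$$V(t+h)-V(t)\le\Delta^T(Yu/\Theta+g)+\frac{12|\Delta|^2}{\delta^3}\le\delta|u||\Delta|+\frac{12|\Delta|^2}{\delta^3}.$$

If $\sigma=0$, then $u=0$ and $V$ increases by at most $2|\Delta|^2/\delta$, so the final bound still holds.

Over one period, $|\Delta|\le\int|\dot\varepsilon|$ and $|\Delta|^2\le h\int|\dot\varepsilon|^2$. Since $h\le\delta^4/24$, the increase of $V$ is at most $\delta\int(|u|^2+|\dot\varepsilon|^2)$. Also $V(\tau)\le2X^2/\delta$. At every sampling time of the stage, including its end, it follows that

$$\delta|Y|+|\sigma|^2\le2\Gamma^2,\qquad \|\sigma\|\le\delta\|u\|+h\|\dot\varepsilon\|\le2\Gamma, \tag{18}$$

where the second bound uses (17).

**Step 2: Stages with a valid surface.** By (5), (18), and the Cauchy–Schwarz and Young inequalities, $|\varepsilon|+\|\varepsilon\|\le c\Gamma$ at sampling times. Hence $a=\|\hat\varepsilon\|^2\le c\Gamma^2$. By (4),

$$\delta|Z|\le c\delta|Y|+c\delta F\|\varepsilon\|\le c\Gamma^2 .$$

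Thus $\Psi\le c_1\Gamma^2$ for some $c_1\ge1$ that does not depend on $L$. Choose $L=2c_1$. If such a stage ends, then $2c_1X^2<c_1(X^2+\delta^2F^2)$, so

$$X\le\delta F. \tag{19}$$

**Step 3: Arbitrary stages.** Consider any stage up to a time $t'>\tau$, possibly its end. Let $t$ be the last sampling time strictly before $t'$. Then $\Psi(t)\le LX^2$. On $[t,t']$, the error changes by at most $\sqrt hF\le\delta^2F$, and $|u|\le4\sqrt LX/\delta^2$ by (17). So $\delta Z$ changes by at most $4\sqrt LX\delta F$. Also $\|\hat\varepsilon\|^2\le a(t)+h|\varepsilon(t)|^2\le LX^2$. Consequently,

$$|\varepsilon(t')|^2+\|\varepsilon\|^2+\delta|Z(t')|\le c\Gamma^2 . \tag{20}$$

**Step 4: Summation over stages.** Number the stages in $[0,T]$, cutting the last one at $T$. By (20), $X_{j+1}^2\le c(X_j^2+\delta^2F_j^2)$. If stage $j$ has a valid surface, (19) improves this to $X_{j+1}^2\le2c\delta^2F_j^2$. Every $p$ consecutive stages include one with a valid surface. Iterating backward at most $p$ times gives

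$$X_j^2\le c\Big(\mathbf 1_{\{j\le p\}}|\varepsilon(0)|^2+\delta^2\sum_{\ell=\max(1,j-p)}^{j-1}F_\ell^2\Big).$$

Therefore

$$\Pi^2:=\sum_j\Gamma_j^2\le c|\varepsilon(0)|^2+c\delta^2\big(\|u\|_T^2+\|\dot\varepsilon\|_T^2\big),$$

and (20) gives $\|\varepsilon\|_T^2\le c\Pi^2$ and $\big|\int_0^T\dot\varepsilon u^Tdt\big|\le c\Pi^2/\delta$.

Put $\nu=u-u^\star=B^+(\dot\varepsilon-A\varepsilon)$ and $E^2=\|R^{1/2}u\|_T^2+\|R^{1/2}\nu\|_T^2$. Then $\|u\|_T^2+\|\dot\varepsilon\|_T^2\le c(E^2+\Pi^2)$. For small $\delta$, it follows that $\Pi^2\le c(|\varepsilon(0)|^2+\delta^2E^2)$, and hence

$$\Big|\int_0^Tu^TR\nu\,dt\Big|\le c\Big(\frac{\Pi^2}{\delta}+E\Pi\Big)\le c\Big(\frac{|\varepsilon(0)|^2}{\delta}+\delta E^2\Big).$$

Thus

$$\|R^{1/2}u^\star\|_T^2=E^2-2\int_0^Tu^TR\nu\,dt\ge(1-c\delta)E^2-\frac c\delta|\varepsilon(0)|^2 .$$

On the other hand, $\|z\|_T^2\le E^2+c\Pi^2\le(1+c\delta^2)E^2+c|\varepsilon(0)|^2$. For sufficiently small $\delta_0$, these two inequalities give (10). ∎
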